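\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\med}{\ell_{\alpha,{\rm med}}}
\newcommand{\crit}{{\rm criterion}(i_0)}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of Theorem \ref{#1}:} }

\title{Max--stable sketches as races: short proofs for $\ell_\alpha$--norms,
dominance norms and point queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a non--negative signal on $\{1,\ldots,N\}$ and let
$$
 E_j(f):=\max_i f(i)Z_j(i),\qquad 1\le j\le K,
$$
with independent standard $\alpha$--Fr\'echet multipliers $Z_j(i)$. Stoev and Taqqu (2010) use these
$K$ numbers to estimate $\|f\|_{\ell_\alpha}$ and to recover the large values of $f$ exactly. We give
short, self--contained proofs by viewing each $E_j(f)$ as the outcome of a race. The bound for the
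median estimator of the norm reduces to the identity $\sum_n\binom Kn=2^K$. The point query theorem
reduces to counting the races won by one index, which also removes a loss in the exponent. In finite
precision, pairwise independence replaces Nisan's generator.

One assertion of the original norm theorem is false: the moment estimator does not reach relative error
$\epsilon$ and confidence $1-\delta$ with $K={\cal O}(\ln(1/\delta)/\epsilon^2)$. We supply the missing
condition on $K$ and prove that it is sharp up to a constant.
\end{abstract}

\section{Introduction and motivation}

Fix $\alpha>0$ and a signal $f:\{1,\ldots,N\}\to[0,\infty)$, not identically zero, and write
$\|f\|:=(\sum_i f(i)^\alpha)^{1/\alpha}$. Stoev and Taqqu (2010), henceforth ST, summarize $f$ by the
{\it max--stable sketch}
$$
 E_j(f):=\max_{1\le i\le N}f(i)Z_j(i),\qquad j=1,\ldots,K,
$$
where the $Z_j(i)$ are independent and $\P\{Z_j(i)\le x\}=\exp\{-x^{-\alpha}\}$, $x>0$. We call $j$ a
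{\it row}. The main result of ST, their Theorem 2.1, concerns the estimation of $\|f\|$ from the sketch.
Their results on distances and dominance norms are consequences of it. Their other principal result,
Theorem 4.1, concerns the exact recovery of a value $f(i_0)$.

Our proofs of both start from one picture. In row $j$, let index $i$ arrive at time
$(\|f\|/(f(i)Z_j(i)))^\alpha$. The first index to arrive, the {\it winner}, attains the maximum
$E_j(f)$. As checked in the Appendix,
\begin{equation}\label{e:race}
 T_j:=\Big(\frac{\|f\|}{E_j(f)}\Big)^{\alpha}\ \mbox{ is standard exponential},\qquad
 \P\{i\mbox{ wins row }j\}=\frac{f(i)^\alpha}{\|f\|^\alpha}.
\end{equation}
Norms are read from the winning times, and point values from the winners. The resulting proofs differ
from those of ST as follows.

{\it (i) Norms.} The usual analysis of a median, which ST import from Lemma 2 of Indyk (2000), rests
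on a Chernoff bound for each tail. We add the two tails first. Together they contain each binomial
coefficient exactly once, so no concentration inequality is needed, and the constant is explicit. The
saving is modest, since the usual argument is already short. For the moment estimator, ST appeal to the
Central Limit Theorem, which gives no bound uniform in $\delta$. {\it That half of their theorem is
false as printed}, and we prove a sharp corrected form.

{\it (ii) Point queries.} The number of rows won by $i_0$ is binomial. This replaces the law of a
ratio of Fr\'echet variables, the order statistics and the implicit inequality for $K$ used by ST.
Their auxiliary parameter $\theta$ and constant $C_\theta$ disappear.

{\it (iii) Finite precision.} A win by a wide margin survives rounding, and its probability can be
bounded from pairwise independence alone. We therefore need neither the generator of Nisan (1990) nor
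any of the three auxiliary lemmas of ST.

\medskip
The ingredients are known. Relation (\ref{e:race}) is the classical property of competing exponential
clocks, used for sketching by Cohen (1997); see also Pettie and Wang (2024). Bounding a binomial tail
term by term is a textbook way to analyze majority votes, see Sipser (2013, Section 10.2). Gerin (2026)
gives elementary Chernoff--type bounds for related sketches, with different estimators. The corrected
moment bound is an inequality of the type of Fuk and Nagaev (1971). We prove it by their truncation
method, in a form close to that of Bakhshizadeh, Maleki and de la Pe\~na (2020). The weakness of
heavy--tailed sample means at high confidence is discussed by Catoni (2012).

The argument in {\it (iii)} is modeled on the Count--Min sketch of Cormode and Muthukrishnan (2005) and
uses the hash functions of Carter and Wegman (1979). Pairwise independent heavy--tailed multipliers
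also appear in Andoni, Krauthgamer and Onak (2011). Max--stable sketches are studied further by Stoev,
Hadjieleftheriou, Kollios and Taqqu (2007). We have not consulted that text, and our comparisons refer
to ST only.

\section{Estimating $\ell_\alpha$--norms and distances}\label{s:norm}

The two estimators of ST are
$$
 \med(f):=(\ln2)^{1/\alpha}\,{\rm median}\{E_j(f),\ 1\le j\le K\},\qquad
 \ell_{\alpha,r}(f):=\Big(\frac{\sum_{j=1}^KE_j(f)^r}{K\,\Gamma(1-r/\alpha)}\Big)^{1/r}.
$$
For even $K$, we take the median to be a fixed one of the two middle order statistics.

\begin{theorem}\label{t:med}
Let $\epsilon,\delta\in(0,1)$. Then
$$
 \P\{|\med(f)/\|f\|-1|\le\epsilon\}\ge1-\delta,\qquad\mbox{provided that}\quad
 K\ge\frac{8}{(1-2^{-\alpha})^2}\,\frac{\ln(1/\delta)}{\epsilon^2}.
$$
\end{theorem}

ST assert the same for $\ell_{\alpha,r}(f)$, $0<r<\alpha/2$, whenever $K\ge C\ln(1/\delta)/\epsilon^2$,
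with $C=C(\alpha,r)$. For $\epsilon=1/2$, this would bound the failure probability by $e^{-K/(4C)}$.
A single row, however, can spoil an average. With $q:=\alpha/r$ and $\mu:=\Gamma(1-1/q)$,
Relation (\ref{e:race}) gives
$$
 \P\{\ell_{\alpha,r}(f)>2\|f\|\}\ \ge\ \P\{T_1^{-1/q}>2^r\mu K\}\ =\ 1-\exp\{-(2^r\mu K)^{-q}\},
$$
which decays only like $K^{-q}$. The assertion thus fails for every $f$, $\alpha$ and $r$. The next
result takes its place.

\begin{theorem}\label{t:mom}
Let $q=\alpha/r>2$. There are $C,c>0$, depending only on $\alpha$ and $r$, such that the following
hold for all $\epsilon,\delta\in(0,1)$.

{\bf (i)} We have $\P\{|\ell_{\alpha,r}(f)/\|f\|-1|\le\epsilon\}\ge1-\delta$, provided that
\begin{equation}\label{e:K}
 K\ge C\ln(3/\delta)/\epsilon^2\qquad\mbox{and}\qquad K^{q-1}\ge C/(\delta\epsilon^q).
\end{equation}

{\bf (ii)} If the first condition in (\ref{e:K}) holds but $K^{q-1}<c/(\delta\epsilon^q)$, then this
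probability is less than $1-\delta$.
\end{theorem}

\noindent Both theorems are proved in the Appendix.

\medskip
\noindent{\bf Remarks:}
\begin{enumerate}
\item If $\epsilon^{q-2}\le\delta\le1/2$, then (\ref{e:K}) asks only for $K$ of order
$\ln(1/\delta)/\epsilon^2$. The claim of ST is therefore correct in this range.

\item For even $K$, one may prefer to average the two middle values. Applying Theorem \ref{t:med} to
each of them gives the same conclusion, with $\ln(2/\delta)$ in place of $\ln(1/\delta)$.

\item ST write $\epsilon>0$, but $\epsilon$ has to be bounded. For $K=1$ and large $\epsilon$, both
estimators fail with probability of order $\epsilon^{-\alpha}$, which exceeds $e^{-\epsilon^2/C}$.
\end{enumerate}

{\it Distances require no further work.} Sketch $f$ and $g$ with the same multipliers, so that
$E_j(f\vee g)=E_j(f)\vee E_j(g)$, where $\vee$ denotes the maximum. As ST observe,
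$$
 \rho_\alpha(f,g):=\sum_i|f(i)^\alpha-g(i)^\alpha|=2\|f\vee g\|^\alpha-\|f\|^\alpha-\|g\|^\alpha .
$$
Estimate the three norms by Theorem \ref{t:med} or Theorem \ref{t:mom} (i). With probability at least
$1-3\delta$, the error in the right--hand side is ${\cal O}(\epsilon)\|f\vee g\|^\alpha$. When
$\rho_\alpha(f,g)\ge\eta\|f\vee g\|^\alpha$, this is a relative error of ${\cal O}(\epsilon/\eta)$, as
in Theorem 2.2 of ST.

\section{Estimating dominance norms}\label{s:dom}

Suppose that $f_1,\ldots,f_R$ are sketched with the same multipliers, and let
$f^*:=f_1\vee\cdots\vee f_R$. Exchanging two maxima gives $E_j(f^*)=E_j(f_1)\vee\cdots\vee E_j(f_R)$.
Hence Theorems \ref{t:med} and \ref{t:mom}, applied to $f^*$, estimate the dominance norm $\|f^*\|$
from the individual sketches. This is Theorem 3.1 of ST, with the necessary correction for the moment
estimator.

\section{Answering point queries by counting wins}\label{s:point}

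Fix an index $i_0$, and set
$$
 g_j:=E_j(f)/Z_j(i_0),\qquad \widehat f(i_0):=\min_{1\le j\le K}g_j .
$$
Let $\crit=1$ if this minimum is attained in at least two rows, and $\crit=0$ otherwise.

\begin{theorem}\label{t:point}
Let $\epsilon,\delta\in(0,1)$.

{\bf (i)} If $f(i_0)\ge\epsilon\|f\|$ and $K\ge\ln(1/\delta)/\epsilon^\alpha$, then
$\P\{\widehat f(i_0)=f(i_0)\}\ge1-\delta$.

{\bf (ii)} Almost surely, $\widehat f(i_0)=f(i_0)$ whenever $\crit=1$.

{\bf (iii)} If $f(i_0)\ge\epsilon\|f\|$ and $K\ge2\ln(2/\delta)/\epsilon^\alpha$, then
$\P\{\crit=1\}\ge1-\delta$.
\end{theorem}

\noindent This contains Theorem 4.1 of ST, where the last part requires
$K\ge2C_\theta\ln(2/\delta)/\epsilon^{\alpha+\theta}$, with $\theta>0$ and $C_\theta\ge1$.

\medskip
{\it We turn to finite precision.} From now on the rows remain independent, but the $Z_j(i)$ within a
row need only be {\it pairwise} independent. The sketch, the estimator and the criterion are computed
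from rounded values $\widetilde Z_j(i)>0$, each a function of the corresponding $Z_j(i)$. Let $B$ be
the event that $|\widetilde Z_j(i)-Z_j(i)|\le\beta$ for all $i$ and $j$. This is Relation (4.7) of ST.
Let $m_\alpha<\infty$ be the maximum of the Fr\'echet density $\alpha x^{-\alpha-1}\exp\{-x^{-\alpha}\}$.

\begin{theorem}\label{t:round}
Let $\epsilon,\delta\in(0,1)$.

{\bf (i)} If $\beta\le1$, $f(i_0)\ge\epsilon\|f\|$ and
$K\ge4(2+2^{1/\alpha})^\alpha\ln(1/\delta)/\epsilon^\alpha$, then
$$
 \P(B\cap\{\widehat f(i_0)\ne f(i_0)\})\le\delta .
$$

{\bf (ii)} For every $f$, $K$ and $\beta$,
$$
 \P(B\cap\{\widehat f(i_0)\ne f(i_0),\ \crit=1\})\le m_\alpha NK^2\beta .
$$
If all the $Z_j(i)$ are independent, the factor $N$ may be dropped.
\end{theorem}

\begin{theorem}\label{t:alg}
Let $\epsilon,\delta\in(0,1)$, let $f$ take values in $\{0,\ldots,M\}$, and put
$w:=\log_2(2MN/(\epsilon\delta))$. The point query can be implemented with
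$K={\cal O}(\lceil\ln(1/\delta)/\epsilon^\alpha\rceil)$ rows and ${\cal O}(Kw)$ bits of storage, random
seeds included, so that
$$
 \P\{\widehat f(i_0)\ne f(i_0)\}\le2\delta\quad\mbox{if }f(i_0)\ge\epsilon\|f\|,
$$
and $\P\{\widehat f(i_0)\ne f(i_0),\ \crit=1\}\le2\delta$ for every $f$. A stream item costs
${\cal O}(K)$ arithmetic operations and evaluations of the Fr\'echet quantile function, on numbers of
${\cal O}(w)$ bits. The implied constants depend only on $\alpha$.
\end{theorem}

\noindent These two results give the error and storage bounds in Theorems 4.2 and 4.3 of ST. They do so
without the upper bound on $f(i_0)$ assumed there, and with one factor of $\log_2N$ less storage.
See the Appendix for the proofs.

\section*{Appendix}

\subsection*{Background on exponential races}

Let $p_i:=f(i)^\alpha/\|f\|^\alpha$, so that $\sum_ip_i=1$. Each $Z_j(i)^{-\alpha}$ is standard
exponential. The arrival times $Z_j(i)^{-\alpha}/p_i$ are thus independent exponentials with rates
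$p_i$ (infinite if $p_i=0$), and $T_j$ is their minimum over $i$. Consequently,
$$
 \P\{T_j>t\}=\prod_ie^{-p_it}=e^{-t},\qquad
 \P\{i\mbox{ wins row }j\}=\int_0^\infty p_ie^{-p_it}\,e^{-(1-p_i)t}\,dt=p_i ,
$$
which is (\ref{e:race}).

\subsection*{Proofs for Section \ref{s:norm}}

\pf{t:med} By (\ref{e:race}), the $U_j:=e^{-T_j}$ are independent and uniform on $(0,1)$. Their median
is $U_{(k)}=2^{-x^{-\alpha}}$, where $x:=\med(f)/\|f\|$ and $k-1\le K/2\le k$.

Put $y:=(1-2^{-\alpha})\epsilon$ and $u:=1/2-y/4$. By convexity, $(1+\epsilon)^{-\alpha}\le1-y$ and
$(1-\epsilon)^{-\alpha}\ge1+y$, and likewise $2^{-1-y}\le u$ and $2^{-1+y}\ge1-u$. So
$|x-1|>\epsilon$ forces $U_{(k)}<u$ or $U_{(k)}>1-u$. That is, either at least $k$ of the $U_j$ lie
below $u$, or fewer than $k$ lie below $1-u$. The probability of this is
$$
 \sum_{n\ge k}\binom Kn u^n(1-u)^{K-n}+\sum_{n<k}\binom Kn(1-u)^nu^{K-n}
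 \ \le\ 2^K\big(u(1-u)\big)^{K/2},
$$
because in every term the smaller number $u$ has exponent at least $K/2$. The right--hand side equals
$(1-y^2/4)^{K/2}\le e^{-Ky^2/8}\le\delta$. $\Box$

\pf{t:mom} Let $Y_j:=T_j^{-1/q}$ and $S:=\sum_jY_j$. Then $(\ell_{\alpha,r}(f)/\|f\|)^r=S/(K\mu)$,
$\E Y_j=\int_0^\infty t^{-1/q}e^{-t}dt=\mu$, and
\begin{equation}\label{e:tail}
 x^{-q}/2\ \le\ \P\{Y_j>x\}=1-\exp\{-x^{-q}\}\ \le\ x^{-q},\qquad x\ge1 .
\end{equation}

{\bf (i)} Since $x^{1/r}$ is Lipschitz near $1$, it suffices to have $|S-K\mu|\le K\eta$, where
$\eta:=c_0\epsilon$ and $c_0=c_0(\alpha,r)>0$ is small. Set
$$
 s:=\frac{q-2}2,\qquad V:=\E(1+Y_1)^{2+s},\qquad b:=\Big(\frac{3K}\delta\Big)^{1/q},\qquad
 \lambda:=\frac{2\ln(3/\delta)}{K\eta}.
$$
Here $V<\infty$, since $2+s<q$. For $C$ large, the two conditions in (\ref{e:K}) give, respectively,
$\lambda V\le\eta$ and $K\eta\ge2qb/s$. The latter implies
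$\lambda b\le(s/q)\ln(3/\delta)\le s\ln(1+b)$. By concavity of the logarithm,
$e^{\lambda x}\le(1+x)^s$ on all of $[0,b]$. Taylor's formula, with $X_j:=\min\{Y_j,b\}$, now yields
$$
 \E e^{\lambda X_j}\le1+\lambda\mu+\lambda^2V/2,\qquad \E e^{-\lambda Y_j}\le1-\lambda\mu+\lambda^2V/2 .
$$
By Markov's inequality, each of the events $\{\sum_jX_j>K\mu+K\eta\}$ and $\{S<K\mu-K\eta\}$ has
probability at most $\exp\{K\lambda^2V/2-K\lambda\eta\}\le e^{-K\lambda\eta/2}=\delta/3$. Finally,
$\P\{S\ne\sum_jX_j\}\le Kb^{-q}=\delta/3$ by (\ref{e:tail}).

{\bf (ii)} Choose $c_1=c_1(\alpha,r)$ so that $\mu(1+\epsilon)^r\le\mu+c_1\epsilon$ for all
$\epsilon\in(0,1)$, and let $x:=\mu+(c_1+1)K\epsilon$. The events
$$
 A_j:=\{Y_j>x\}\cap\Big\{\max_{k\ne j}Y_k\le x,\ \ \sum_{k\ne j}Y_k\ge(K-1)\mu-K\epsilon\Big\}
$$
are disjoint, and each implies $\ell_{\alpha,r}(f)>(1+\epsilon)\|f\|$. The second event in $A_j$ is
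independent of the first. By (\ref{e:tail}) and Chebyshev's inequality, it fails with probability at
most $(1+{\rm Var}\,Y_1)/(K\epsilon^2)\le1/2$, for $C$ large. Since $K\epsilon\ge1$, we get
$\sum_j\P(A_j)\ge Kx^{-q}/4\ge cK^{1-q}\epsilon^{-q}>\delta$, with $c:=(\mu+c_1+1)^{-q}/4$. $\Box$

\subsection*{Proofs for Section \ref{s:point}}

\pf{t:point} We have $g_j\ge f(i_0)$, with equality exactly when $i_0$ wins row $j$. Thus one win
makes the estimate exact, and two wins trigger the criterion. By (\ref{e:race}), the number $W$ of wins
is binomial with parameters $K$ and $p:=f(i_0)^\alpha/\|f\|^\alpha$. Parts {\bf (i)} and {\bf (iii)}
follow from $p\ge\epsilon^\alpha$ and
$$
 \P\{W=0\}=(1-p)^K\le e^{-Kp},\qquad \P\{W\le1\}\le2\,\E\,2^{-W}=2(1-p/2)^K\le2e^{-Kp/2}.
$$
If {\bf (ii)} fails, then $g_j=g_k>f(i_0)$ for some $j<k$, and hence
\begin{equation}\label{e:tie}
 Z_j(i_0)=\max_{i\ne i_0}f(i)Z_j(i)/g_k .
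\end{equation}
The two sides are independent and the left one has a density, so this has probability zero. $\Box$

\pf{t:round} {\bf (i)} Scale $f$ so that $\|f\|=1$, and put $a:=2^{1/\alpha}$ and $z:=(a+2)/\epsilon$.
Call row $j$ {\it good} if $Z_j(i_0)>z$ and $f(i)Z_j(i)\le a$ for all $i\ne i_0$. On $B$, rounding moves
each product $f(i)Z_j(i)$ by at most $1$. Hence $i_0$ wins a good row even after rounding, and then
$\widehat f(i_0)=f(i_0)$. By the union bound and pairwise independence,
$$
 \P\{\mbox{row $j$ is good}\}\ge\P\{Z_j(i_0)>z\}\Big(1-\sum_{i\ne i_0}\frac{f(i)^\alpha}{a^\alpha}\Big)
 \ge\frac{z^{-\alpha}}2\cdot\frac12 .
$$
The probability that no row is good is therefore at most $\exp\{-Kz^{-\alpha}/4\}\le\delta$.

{\bf (ii)} A wrong estimate with $\crit=1$ again implies (\ref{e:tie}) for some $j<k$, now with
$\widetilde Z$ in place of $Z$. On $B$, this puts $Z_j(i_0)$ within $\beta$ of the right--hand side.
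Under full independence, that side is independent of $Z_j(i_0)$, so the probability is at most
$2\beta m_\alpha$. Summing over the $\binom K2$ pairs gives at most $m_\alpha K^2\beta$. Under pairwise
independence, apply the same bound to each of the terms $f(i)\widetilde Z_j(i)/g_k$, $i\ne i_0$. Each
is independent of $Z_j(i_0)$, and there are fewer than $N$ of them. $\Box$

\pf{t:alg} Take the least $K$ allowed in Theorem \ref{t:round} (i), and the largest power of two
$\beta\le1$ with $m_\alpha NK^2\beta\le\delta$. It remains to generate multipliers for which
$\P(B)\ge1-\delta$. Put $\gamma:=\delta/(4NK)$, and let $Q$ be the least prime exceeding
$(1+1/\alpha)\gamma^{-2-1/\alpha}/\beta$. Then $Q>1/\gamma>N$, and $\log_2Q={\cal O}(w)$ by Bertrand's
postulate.

For each row, store independent uniform seeds $a_j,b_j\in\{0,\ldots,Q-1\}$, and let
$h_j(i):=(a_ji+b_j)\bmod Q$. For $i\ne i'$, the map $(a_j,b_j)\mapsto(h_j(i),h_j(i'))$ is a bijection,
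so the $h_j(i)$ are uniform and pairwise independent. Write $F(u):=(\ln(1/u))^{-1/\alpha}$ for the
Fr\'echet quantile function. The algorithm computes $\widetilde Z_j(i)$, by a fixed deterministic rule,
as a positive multiple of $\beta/4$ within $\beta/2$ of $F((h_j(i)+1/2)/Q)$.

For the analysis only, let $U_j(i):=(h_j(i)+\zeta_j(i))/Q$, where the $\zeta_j(i)$ are uniform on
$(0,1)$ and independent of each other and of the seeds. The $Z_j(i):=F(U_j(i))$ are standard
$\alpha$--Fr\'echet, with the independence required in Theorem \ref{t:round}. Also, $Z_j(i)$ determines
$h_j(i)$ and hence $\widetilde Z_j(i)$. With probability at least $1-4\gamma NK=1-\delta$, all the
$U_j(i)$ lie in $[2\gamma,1-2\gamma]$. Since $0<F'\le\gamma^{-2-1/\alpha}/\alpha$ on
$[\gamma,1-\gamma]$, we then have
$$
 |\widetilde Z_j(i)-Z_j(i)|\le\frac\beta2+\frac{\gamma^{-2-1/\alpha}}{2\alpha Q}\le\beta
 \qquad\mbox{for all }i,j,
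$$
so $B$ holds. Both error bounds now follow from Theorem \ref{t:round}. As
$\widetilde Z_j(i)\le(2Q)^{1/\alpha}+1$, a row stores its two seeds and its running maximum exactly in
${\cal O}(w)$ bits. Updating it takes one evaluation of $h_j$, one of $F$, a multiplication and a
comparison. At query time, the ratios $g_j$ are compared exactly by cross--multiplication. $\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andoni, A., Krauthgamer, R.\ and Onak, K.\ (2011), Streaming algorithms from precision sampling,
arXiv:1011.1263.
\item Bakhshizadeh, M., Maleki, A.\ and de la Pe\~na, V.~H.\ (2020), Sharp concentration results for
heavy--tailed distributions, arXiv:2003.13819.
\item Carter, J.~L.\ and Wegman, M.~N.\ (1979), Universal classes of hash functions,
{\it J.\ Comput.\ System Sci.}\ {\bf 18}, 143--154.
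\item Catoni, O.\ (2012), Challenging the empirical mean and empirical variance: a deviation study,
{\it Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}\ {\bf 48}, 1148--1185.
\item Cohen, E.\ (1997), Size--estimation framework with applications to transitive closure and
reachability, {\it J.\ Comput.\ System Sci.}\ {\bf 55}, 441--453.
\item Cormode, G.\ and Muthukrishnan, S.\ (2005), An improved data stream summary: the count--min
sketch and its applications, {\it J.\ Algorithms} {\bf 55}, 58--75.
\item Fuk, D.~Kh.\ and Nagaev, S.~V.\ (1971), Probability inequalities for sums of independent random
variables, {\it Theory Probab.\ Appl.}\ {\bf 16}, 643--660.
\item Gerin, L.\ (2026), HyperLogLog for probabilists, arXiv:2607.22063.
\item Indyk, P.\ (2000), Stable distributions, pseudorandom generators, embeddings and data stream
computation, {\it Proc.\ 41st FOCS}, 189--197.
\item Nisan, N.\ (1990), Pseudorandom generators for space--bounded computation,
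{\it Proc.\ 22nd STOC}, 204--212.
\item Pettie, S.\ and Wang, D.\ (2024), A unified construction of streaming sketches via the
L\'evy--Khintchine representation theorem, arXiv:2410.17426.
\item Sipser, M.\ (2013), {\it Introduction to the Theory of Computation}, 3rd edn, Cengage.
\item Stoev, S., Hadjieleftheriou, M., Kollios, G.\ and Taqqu, M.~S.\ (2007), Norm, point, and distance
estimation over multiple signals using max--stable distributions, {\it Proc.\ 23rd ICDE}.
\item Stoev, S.~A.\ and Taqqu, M.~S.\ (2010), Max--stable sketches: estimation of $\ell_\alpha$--norms,
dominance norms and point queries for non--negative signals, arXiv:1005.4344.
\end{list}

\end{document}
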